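# The Worst-Case Sample Cost of a Quadratic Summary Loss Is Linear in the Size of the Simulation Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector Summary Pseudo Posteriors (VSPP) rank simulator parameters by a quadratic mismatch between simulated summaries and a target. In population, adding summaries can only improve the separation of a held-out parameter from a finite bank. We determine how far summary design can go when summaries are estimated from samples. Consider $N$ candidates whose laws are pairwise at least $\delta$ apart in total variation, with $\delta$ below a small constant. If the design may depend on the bank, but not on the held-out parameter or the samples, the optimal worst-case sample size has order $N/\delta^2$. This holds for both the simulated batches and the reference catalog. The lower bound covers any number of summaries, any weighting matrix and any temperature, and hence minimum MMD selection with any fixed kernel. On the same bank, the exact posterior needs only $O(1/\delta+\log N)$ observations. When $\delta\le c/\log N$, a second bank defeats every such design at almost all held-out parameters, whatever the target, until the batch size reaches order $N/(\delta^2\log N)$. Even a design that knows the held-out parameter can need batches of order $\sqrt N/\delta^2$ to bring its error below an absolute constant.

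## 1 Introduction

Simulation-based inference often reduces each simulated catalog to a vector of averages and compares that vector with a target. The analyst chooses the summaries and their weights. When inference is poor, the usual response is to choose better ones, so it is useful to know what the best possible choice can achieve.

The paper that introduced Vector Summary Pseudo Posteriors (the VSPP paper below), building on Farahi et al. (2026), studies this choice for a finite simulation bank. Its Proposition 5 bounds the weight of a held-out parameter in terms of a population loss gap. Its Proposition 6 shows that adding an exactly matched summary cannot reduce that gap. Its discussion proposes selecting summaries adaptively to increase separation.

These statements concern population summaries. With finite samples, each coordinate also adds noise to comparisons that it does not help to decide. We show that on some banks no summary vector escapes this cost. Call a design *fixed* if it may depend on the bank, but not on the held-out parameter or the samples. We make three contributions.

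1. **A sharp worst-case rate.** For $N$ laws separated by a small enough $\delta$ in total variation, the best fixed design needs order $N/\delta^2$ samples in the worst case (Theorems 1 and 2). Unlimited simulation cannot compensate for a smaller reference catalog, nor can an exact target compensate for smaller batches. The model is correctly specified throughout.

2. **Failure at typical parameters.** For $\delta\le c/\log N$, we construct a bank on which every fixed design fails at almost all held-out parameters when the batch size is at most $cN/(\delta^2\log N)$ (Theorem 3). The result holds for every target vector.

3. **Adaptive designs and other losses.** A design told the held-out parameter can still need batches of order $\sqrt N/\delta^2$ to bring its error below an absolute constant (Proposition 4). A classical maximum-norm loss needs only $O(\delta^{-2}\log N)$ samples (Proposition 5). The obstruction therefore lies in the quadratic loss.

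## 2 Related work

**Kernel discrepancies.** A quadratic loss on averaged summaries is a squared maximum mean discrepancy (MMD), as used in K2-ABC (Park et al., 2016) and minimum MMD estimation (Briol et al., 2019). Li et al. (2018) bound the error of MMD selection among many hypotheses in terms of their MMD separation. Gerber et al. (2023) prove upper and lower bounds for two hypotheses under MMD separation. Reddi et al. (2014) and Balasubramanian et al. (2021) show that tests with a given kernel can lose power. These results fix the kernel first. Our lower bounds fix the bank first and allow the best kernel for it.

**Linear embeddings of $L_1$.** The closest earlier result is Lemma 3.1 of Lee, Mendel and Naor (2005). Using the Walsh point set of Charikar and Sahai (2002), it shows that linear maps into Hilbert space can distort $N$ points of $L_1$ by order $\sqrt N$. We use their Parseval step. Leyton-Ortega and Hamilton (2026) bound the MMD between a target and an explicit family of alternatives over all kernels with unit diagonal.

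A small population distance does not imply a large sample size, since the noise in the relevant direction may be equally small. For example, on the bank of Walsh perturbations of the uniform law, the nearest population mean in the Euclidean norm is correct after $O(\delta^{-2}\log N)$ observations. Our constructions force the noise into the comparisons, and they need no bound on the summaries.

**Change of density and other tools.** The design in Theorem 2 modifies the change of density of Lewis (1978), using a scatter equation of Huber type (Maronna, 1976). Lewis's construction with a union bound gives $O(N\delta^{-2}\log N)$, and the modification removes the logarithm. The reciprocal weights in Theorem 3 are in the spirit of precision sampling (Andoni et al., 2011). The rate in Proposition 4 is that of uniformity testing (Paninski, 2008), but we use linearly many alternatives rather than exponentially many. Proposition 5 is the method of Yatracos (1985); see Devroye and Lugosi (2001).

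## 3 Methodology

**Residual laws and designs.** Fix a reference relation and a bank $\theta_1,\dots,\theta_N$. Let $P_j$ be the law of one residual under $\theta_j$. A *design* consists of measurable summaries $g=(g_1,\dots,g_K)^\top$ and a positive definite matrix $\Lambda$. Only $\varphi=\Lambda^{1/2}g$ matters, and we write $\mu_j=\mathbb E_{P_j}\varphi$. In the lower bounds, $\varphi$ may take values in any Hilbert space.

The laws in our lower bounds have finite support and come from simulators with a constant covariate. Changing the reference relation then only relabels the residual values, so the bounds cover every fixed reference relation.

**The update.** Let $S_j$ be the average of $\varphi$ over a batch of $M$ draws from $P_j$, and let $T=\Lambda^{1/2}t$ be the rescaled target. At temperature $h$, the VSPP losses and weights are
$$L_j=\|S_j-T\|^2,\qquad w_j=\frac{\exp\{-L_j/(2h^2)\}}{\sum_k\exp\{-L_k/(2h^2)\}}.$$

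**Held-out rank.** When $\theta_i$ is held out, its rank is $\rho_i=\#\{j:L_j\le L_i\}$. For every temperature, including one chosen from the data,
$$w_i\le 1/\rho_i.$$
A bound $\mathbb E[1/\rho_i]\le\eta$ therefore limits the expected weight of $\theta_i$ to $\eta$. It also limits the probability of top-$k$ recovery to $k\eta$.

## 4 Theoretical guarantees

We state the lower bound and a matching design, then turn to typical parameters and adaptive designs. Section 5 describes the two main banks, and Appendix A contains the proofs.

### 4.1 Bank and assumptions

**Assumption A (Separation).** $N\ge2$ and $\mathrm{TV}(P_j,P_k)\ge\delta>0$ for all $j\ne k$. We call such a bank *$\delta$-separated*.

**Assumption B (Sampling).** All draws are independent. When $i$ is held out, $T$ is the average of $\varphi$ over a reference catalog of $n$ draws from $P_i$. We allow $M=\infty$, meaning $S_j=\mu_j$, and $n=\infty$, meaning $T=\mu_i$.

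The population results of the VSPP paper concern $n=M=\infty$. The case $M=\infty$ with $n$ finite is minimum MMD selection. Theorem 3 and Proposition 4 retain the independent batches but allow any target.

### 4.2 Main results

**Theorem 1 (Lower bound for every fixed design).** *For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. For all $\delta\le c$ and $N\ge C$, there is a $\delta$-separated bank of size $N$ such that, under Assumption B:*

*(a) For every fixed design and all $n,M$ with $\min(n,M)\le cN/\delta^2$, some held-out index $i$ has $\mathbb E[1/\rho_i]\le\eta$.*

*(b) For every held-out index $i$, the exact posterior under the uniform prior gives $i$ expected mass at least $1-\eta$ once $n\ge C(1/\delta+\log N)$.*

For constant $\delta$, the gap between (a) and (b) is exponential. The next result shows that (a) has the right order.

**Theorem 2 (A matching design).** *There is an absolute constant $C$ such that every $\delta$-separated bank has a fixed design with $K\le N$, $\Lambda=I$ and $\|g\|\le1$ with the following property. Suppose Assumption B holds, $\eta\in(0,1/2]$ and*
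$$\min(n,M)\ge CN\delta^{-2}\log(1/\eta).$$
*Then, for every held-out $i$, with probability at least $1-\eta$ we have $L_j-L_i\ge\delta^2/(2N)$ for all $j\neq i$. On this event,*
$$w_i\ge\big\{1+(N-1)\exp[-\delta^2/(4Nh^2)]\big\}^{-1}.$$

This is a finite sample form of Proposition 5 of the VSPP paper. By Theorem 1, its sample requirement is optimal up to a factor depending only on $\eta$.

Theorem 1 permits a design that fails on only a few candidates. The VSPP paper reports medians over held-out runs, which would hide such failures. The following bank removes this possibility.

**Theorem 3 (Failure at almost every held-out parameter).** *For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. For all $N\ge C$ and $\delta\le c/\log N$, there is a $\delta$-separated bank of size $N$ such that, for every fixed design and every*
$$M\le \frac{cN}{\delta^2\log N},$$
*at least $(1-\eta)N$ indices $i$ satisfy $\mathbb E[1/\rho_i]\le\eta$ for every target $T$ independent of the batches.*

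The target may be exact, estimated, or chosen to favor $i$. By Theorem 2, the threshold is optimal up to the factor $\log N$.

A design fitted to the reference catalog can depend on the held-out parameter. A polynomial cost remains even if that parameter is known exactly.

**Proposition 4 (Designs that know the answer).** *There is an absolute $c>0$ such that, for all $N\ge5$ and $\delta\le1/4$, there are a $\delta$-separated bank of size $N$ and an index $i$ with the following property. If $M\le c\sqrt N/\delta^2$, then $\mathbb P(\rho_i\ge2)\ge c$ for every design and target independent of the batches.*

For comparison, we record the classical effect of changing the loss.

**Proposition 5 (Maximum-norm loss; after Yatracos, 1985).** *Under Assumptions A and B, take one summary for each pair $j<k$, namely the indicator of a set attaining $\mathrm{TV}(P_j,P_k)$. Take $\Lambda=I$ and replace $L_j$ by $\|S_j-T\|_\infty$. There is an absolute $C$ such that $\mathbb P(\rho_i=1)\ge1-\eta$ for every $i$ whenever $\min(n,M)\ge C\delta^{-2}\log(N/\eta)$.*

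The lower bounds apply to these same summaries under every quadratic loss.

## 5 Case studies

Both banks use the following layout. Fix an integer $R\ge2$ and let $N\ge2R$. Let $d\ge2$ be the power of two with $R\le N/d<2R$. Split the candidates into $d$ clusters, each of size between $R$ and $2R$. Label the $r$th member of cluster $a$ by $(a,s)$, where $s=r/(2R)\in(0,1]$.

Let $H$ be the $d\times d$ Walsh matrix, with entries $\pm1$ and $H^\top H=dI$. For any Hilbert-valued $\varphi$ on $[d]=\{1,\dots,d\}$,
$$v_a=\frac1d\sum_xH_{ax}\varphi(x)\quad\text{satisfies}\quad\sum_a\|v_a\|^2=\frac1d\sum_x\|\varphi(x)\|^2.\tag{1}$$

### 5.1 A bank with one decoy per cluster

Let $\varepsilon=8R\delta\le1/8$ and $\gamma\in(0,1]$. Define
$$P_{a,s}(x)=\frac{1+\gamma s}{4}\mathbf 1\{x=a\}+\frac\varepsilon d(1+sH_{ax}),\qquad x\in[d],\tag{2}$$
with the remaining mass at $0$. We call draws from the first term *decoy* draws and those from the second *informative* draws.

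Within a cluster, the sites $x\ne a$ give total variation at least $\varepsilon/(8R)=\delta$. Across clusters, site $a$ gives at least $1/4-\varepsilon\ge1/8$. The bank is therefore $\delta$-separated.

For small $\gamma$, the decoy frequency says almost nothing about $s$. Each decoy site is informative for the other clusters, however, so a design cannot suppress them all. We show that some cluster is ranked by its decoy frequency alone.

### 5.2 A bank with decoys at every scale

A design can silence most of the decoys in (2) by making $\varphi$ constant on most sites. To prevent this, we give each cluster decoys of many frequencies. Put $\lambda=4\sum_{k\le d}1/k$.

**Lemma 6 (Decoy profiles).** *For each $\alpha\in(0,1)$ there is an integer $C_1$ such that, for every $d\ge2$, some matrix $J\in[d]^{d\times d}$ has the following properties.*

*(i) $\sum_x1/J_{ax}\le\lambda$ for every $a$.*

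*(ii) If $u:[d]\to[0,\infty)$ has average at least $C_1$, then all but at most $\alpha d$ rows $a$ have a site $x$ with $J_{ax}\le u(x)$.*

Let $\varepsilon=4R\delta$ and $2\varepsilon\le\kappa\le1/3$. Define
$$P_{a,s}(x)=\frac{\kappa}{\lambda J_{ax}}+\frac\varepsilon d(1+sH_{ax})\quad(x\in[d]),\qquad P_{a,s}(d+a)=\kappa,\tag{3}$$
with the remaining mass at $0$. The total mass away from $0$ is at most $3\kappa$. Total variation is at least $\varepsilon/(4R)=\delta$ within a cluster and at least $\kappa\geq\delta$ across clusters.

## 6 Discussion

Population separation does not by itself measure how good a summary vector is. On our banks, one-hot summaries identify every parameter, and rescaling $\Lambda$ makes the population gap arbitrarily large. Recovery still requires a sample size linear, or nearly linear, in the bank size. A maximum-norm loss keeps named coordinates and has logarithmic cost.

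The results have several limits. They are worst-case statements and do not show that any cosmological bank is hard. The design in Theorem 2 uses the candidate laws, so it establishes tightness without giving a black-box algorithm. Theorems 1 and 3 do not cover a reference relation fitted to the catalog, although Proposition 4 does. None of the lower bounds covers weighting matrices that vary with the candidate or are fitted to the finite batches, or losses debiased for finite $M$.

Three questions remain open. We do not know whether the factor $\log N$ and the restriction on $\delta$ in Theorem 3 can be removed. We have not proved a version of Theorem 3 for small catalogs and large batches. We also do not know whether the exponent $1/2$ in Proposition 4 is sharp.

# Appendix

## A Proofs of the results in Sections 4 and 5

For banks (2) and (3), we translate $\varphi$ and $T$ together so that $\varphi(0)=0$. Ranks are unchanged by this translation and by rescaling. Restricting the competitors to one cluster can only decrease a rank, so it suffices to work within a cluster.

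### A.1 Proof of Theorem 1

We first record a symmetry bound.

**Lemma 7.** *Let $V_0,V_1,\dots,V_k$ be independent, where only the law of $V_0$ depends on the held-out index $i\in[k]$. For a real function $F$, let $\rho_i=\#\{j\in[k]:F(V_j,V_0)\le F(V_i,V_0)\}$. Suppose that either the laws of $V_1,\dots,V_k$, or the $k$ possible laws of $V_0$, are all within total variation $\xi$ of one law. Then*
$$\frac1k\sum_i\mathbb E[1/\rho_i]\le\frac{1+\log k}{k}+k\xi.$$

*Proof.* For any $k$ real losses, $\sum_j1/\rho_j\le1+\log k$. In the first case, replace $V_1,\dots,V_k$ by i.i.d. variables at cost $k\xi$ and use exchangeability. In the second, replace $V_0$ by the common law at cost $\xi$ and sum over $i$. ∎

*Proof of Theorem 1.* We will choose $R$ large and then $\beta\le1/(32R)$ small, both depending only on $\eta$. Use bank (2) with
$$\gamma=\frac{\varepsilon}{\beta^2\sqrt d},\qquad c=\frac{\beta^6}{128R^3}.$$
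Write $m=\min(n,M)$. The hypotheses of (a) give
$$\varepsilon\le\beta^5,\qquad\gamma\le\beta^3,\qquad\gamma\sqrt m\le\beta.\tag{4}$$
The constants in $O(\cdot)$ below are absolute.

**Step 1: very small samples.** Two laws in one cluster are within total variation $\gamma+\varepsilon$. If $m\le\beta^{-2}$, their $m$-fold products are within $2\beta$. Lemma 7 then bounds the cluster average of $\mathbb E[1/\rho_i]$ by $(1+\log 2R)/R+4R\beta$. From now on, assume $m>\beta^{-2}$.

**Step 2: choosing a cluster.** Let $\bar q=d^{-1}\sum_x\|\varphi(x)\|^2$. If $\bar q=0$, all losses tie and $\rho_i=N$. Otherwise, by (1), both $\|\varphi(a)\|^2$ and $d\|v_a\|^2$ average to $\bar q$ over $a$. Hence some $a$ satisfies
$$2\|\varphi(a)\|^2\ge\bar q+d\|v_a\|^2.$$
Fix this cluster and rescale so that $e=\varphi(a)$ is a unit vector. Then $\bar q\le2$ and $\|v_a\|^2\le2/d$.

Write $S_j=U_je+Z_j$ and $T=U_0e+Z_0$. Here each $U$ is a fraction of decoy draws, and each $Z$ is the contribution of the informative draws. For distinct $i,j$ in the cluster,
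$$L_j-L_i=\langle S_j-S_i,\ S_j+S_i-2T\rangle=\langle Ae+\zeta,\ Be+\zeta'\rangle,\tag{5}$$
where
$$A=U_j-U_i,\quad B=U_j+U_i-2U_0,\quad\zeta=Z_j-Z_i,\quad\zeta'=Z_j+Z_i-2Z_0.$$
Set $\sigma_A=\gamma+M^{-1/2}$ and $\sigma_B=\gamma+m^{-1/2}$, so that $\sigma_A\le\sigma_B$.

**Step 3: the informative terms are small.** Let $\bar\varphi=d^{-1}\sum_x\varphi(x)$. Then $\mathbb EZ_j=\varepsilon\bar\varphi+\varepsilon s_jv_a$ and $\mathbb E\|Z_j-\mathbb EZ_j\|^2\le2\varepsilon\bar q/M$. Therefore
$$\mathbb E\|Z_j-\varepsilon\bar\varphi\|^2\le\frac{2\varepsilon^2}d+\frac{4\varepsilon}M\le4\beta^4\sigma_A^2.$$
The same bound holds for $Z_0$ with $\sigma_B$ in place of $\sigma_A$. The vector $\varepsilon\bar\varphi$ cancels in $\zeta$ and $\zeta'$. By Markov's inequality, outside an event of probability $O(\beta^2)$,
$$\|\zeta\|\le\beta\sigma_A/3,\qquad\|\zeta'\|\le\beta\sigma_B/3.\tag{6}$$

**Step 4: the decoy terms are not small.** A binomial variable with $k$ trials and success probability in $[1/4,1/2]$ has all atoms of size $O(k^{-1/2})$. The corresponding fraction $U$ thus satisfies
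$$\sup_z\mathbb P(|U-z|\le u)=O(u\sqrt k+k^{-1/2}).\tag{7}$$
The variable $B$ contains an independent fraction based on $m$ draws, and $\sigma_B\le2m^{-1/2}$ by (4). So $\mathbb P(|B|\le\beta\sigma_B)=O(\beta)$.

For $A$ there are two cases. If $\gamma\sqrt M\le\beta^{-1/2}$, then (7) gives $\mathbb P(|A|\le\beta\sigma_A)=O(\sqrt\beta)$. Otherwise, including when $M=\infty$,
$$\beta\sigma_A\le2\beta\gamma\le\frac{\gamma}{16R},\qquad|\mathbb EA|\ge\frac\gamma{8R},\qquad\operatorname{Var}A\le\frac1{2M}\le\frac{\beta\gamma^2}2.$$
Chebyshev's inequality then gives $\mathbb P(|A|\le\beta\sigma_A)\le128R^2\beta$.

**Step 5: the decoy determines the ranks.** Suppose that (6) holds, $|A|>\beta\sigma_A$ and $|B|>\beta\sigma_B$. Then (5) differs from $AB$ by at most $\frac79|AB|$. So $L_j-L_i$ is nonzero and has the sign of
$$AB=(U_j-U_0)^2-(U_i-U_0)^2.$$
Take a union bound over $j$. Outside an event of probability $O(R\sqrt\beta+R^3\beta)$, the rank of $i$ in its cluster equals its rank under the loss $(U_j-U_0)^2$.

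The decoy probabilities lie in $[1/4,1/2]$ and differ by at most $\gamma/4$. By Pinsker's inequality, the corresponding binomial laws with $m$ trials are within total variation $\gamma\sqrt m\le\beta$. Lemma 7, applied to the $U$'s, now bounds the cluster average of $\mathbb E[1/\rho_i]$ by
$$\frac{1+\log2R}R+O(R\sqrt\beta+R^3\beta).$$
Choose $R$ and then $\beta$ so that this bound and the one in Step 1 are at most $\eta$. This proves (a).

**Step 6: the exact posterior.** Let $\mathcal A_{ij}=\sum_x\sqrt{P_i(x)P_j(x)}$. The posterior mass of $j$ is at most the square root of its likelihood ratio against $i$, so its expectation is at most $\mathcal A_{ij}^n$.

Within a cluster, apply $(\sqrt u-\sqrt{u'})^2\ge(u-u')^2/8$, valid for $u,u'\in[0,2]$, at the sites $x\ne a$. This gives $1-\mathcal A_{ij}\ge\delta/(16R)$. Across clusters, $\mathcal A_{ij}\le\sqrt{1-\mathrm{TV}^2}\le e^{-1/128}$. The expected mass away from $i$ is therefore at most
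$$2Re^{-n\delta/(16R)}+Ne^{-n/128},$$
which proves (b). ∎

### A.2 Proof of Theorem 2

**Step 1: the design.** Let $\nu=\sum_jP_j$ and $p_j=dP_j/d\nu\in[0,1]$. Let $f=(f_1,\dots,f_K)^\top$ be a basis of their span in $L^1(\nu)$, chosen among the $p_j$. Put $\psi(u)=u^2/2$ for $u\le1$ and $\psi(u)=u-1/2$ for $u>1$. Over invertible $K\times K$ matrices $G$, minimize
$$\int\psi(\|Gf\|)\,d\nu-\log|\det G|.$$
The map $G\mapsto\int\|Gf\|\,d\nu$ is a norm, and $\psi(u)\ge u-1/2$. The objective therefore diverges as $G$ grows or approaches a singular matrix, so a minimizer exists.

At a minimizer, set $y=Gf$ and $\omega=\max(1,\|y\|)$. Differentiating along $(I+\tau E)G$ at $\tau=0$, for every matrix $E$, gives $\int yy^\top\omega^{-1}\,d\nu=I$. Define $g=\varphi=y/\omega$ and $d\sigma=\omega\,d\nu$. Then
$$\|\varphi\|\le1,\qquad\sigma\ge\sum_jP_j,\qquad\int\varphi\varphi^\top d\sigma=I,\qquad\sigma(\mathbb R)\le N+\int\frac{\|y\|^2}\omega\,d\nu\le2N.\tag{8}$$
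Each $p_j$ equals $\langle c_j,y\rangle$ for some vector $c_j$. Thus $dP_j=\langle c_j,\varphi\rangle\,d\sigma$, and (8) gives $c_j=\mu_j$:
$$dP_j=\langle\mu_j,\varphi\rangle\,d\sigma.\tag{9}$$
By Cauchy–Schwarz,
$$2\delta\le\int|\langle\mu_j-\mu_k,\varphi\rangle|\,d\sigma\le\sqrt{2N}\,\|\mu_j-\mu_k\|.$$
Distinct means are therefore at least $D_0=\delta\sqrt{2/N}$ apart.

**Step 2: crowded candidates have small variance.** For a unit vector $u$, let $m_j(u)=\mathbb E_{P_j}\langle u,\varphi\rangle^2$. Equations (8) and (9) give
$$\sum_km_k(u)\le1,\qquad|m_j(u)-m_k(u)|=\Big|\int\langle u,\varphi\rangle^2\langle\mu_j-\mu_k,\varphi\rangle\,d\sigma\Big|\le\|\mu_j-\mu_k\|.$$
Order the competitors by distance from $\mu_i$. Suppose $j$ is the $r$th, at distance $D$. The first $r$ competitors all lie within $2D$ of $\mu_j$. Averaging the second inequality over them gives
$$m_j(u)\le1/r+2D.$$

**Step 3: concentration.** For this $j$, take $u=(\mu_j-\mu_i)/D$. Bernstein's inequality gives
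$$\mathbb P\{\langle S_j-\mu_j,u\rangle<-D/4\}\le\exp\Big\{-\frac{MD^2}{32(1/r+3D)}\Big\}\le e^{-MD^2r/64}+e^{-MD/192}.$$
Let $\ell=\log(1/\eta)\ge\log2$. The sample size condition gives $MD^2\ge2C\ell$ and $MD\ge C\ell\sqrt N$. The sum over all competitors is at most
$$\sum_{r\ge1}e^{-C\ell r/32}+Ne^{-C\ell\sqrt N/192},$$
which is at most $\eta/2$ for a large absolute $C$.

By the bounded differences inequality, an average of $k$ independent copies of $\varphi$ is within $k^{-1/2}+x$ of its mean with probability at least $1-e^{-kx^2/2}$. For large $C$, both $S_i$ and $T$ are therefore within $D_0/8$ of $\mu_i$ with probability at least $1-\eta/2$. These bounds are trivial for infinite samples.

When all these events hold, $\|S_i-T\|\le D_0/4$, while
$$\|S_j-T\|\ge\langle S_j-T,u\rangle\ge3D/4-D_0/8\ge5D_0/8.$$
Hence $L_j-L_i\ge21D_0^2/64\ge\delta^2/(2N)$. The bound on $w_i$ follows from its definition. ∎

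### A.3 Proof of Lemma 6

Choose the entries of $J$ independently and uniformly from $[d]$. Each row sum in (i) has mean $\lambda/4$ and terms in $[0,1]$. The exponential Markov inequality shows that it exceeds $\lambda$ with probability at most $e^{(e-5)\lambda/4}\le(d+1)^{-2}$. So (i) fails with probability at most $1/4$.

For (ii), round $u$ down and decrease it if necessary. It then suffices to treat nonnegative integer functions with sum $(C_1-1)d$. There are at most $\binom{C_1d}{d}\le(eC_1)^d$ of these.

For one such function, a given row fails with probability $\prod_x(1-u(x)/d)_+\le e^{-(C_1-1)}$. More than $\alpha d$ rows therefore fail with probability at most $2^de^{-(C_1-1)\alpha d}$. Choose $C_1$ so that $2eC_1e^{-(C_1-1)\alpha}\le1/2$. A union bound shows that (i) and (ii) hold together with positive probability. ∎

### A.4 Proof of Theorem 3

Set
$$\alpha=\frac\eta5,\qquad r_0=\lceil2/\alpha^3\rceil,\qquad R=\lceil2r_0/\alpha\rceil,\qquad\kappa=\frac\alpha{6R},\qquad b=\frac{1024}{\alpha^4}.$$
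Use bank (3), with $C_1$ and $J$ from Lemma 6. The condition $2\varepsilon\le\kappa$ holds for small $c$. By conditioning, we may assume that the target is deterministic.

**Step 1: Poisson counts.** We use the bound $\mathrm{TV}\{\mathrm{Bin}(M,p),\mathrm{Poi}(Mp)\}\le p$ of Barbour and Hall (1984). Apply it to the number of nonzero draws in a batch. Given that number, the counts are multinomial in both models. The counts of nonzero values are thus within total variation $3\kappa$ of independent Poisson variables with means $MP_{a,s}(x)$.

Making this replacement in every batch of one cluster changes $\mathbb E[1/\rho_i]$ by at most $6R\kappa=\alpha$. After multiplication by $M^2$, the loss of candidate $(a,s)$ is
$$\|Y+Z-y\|^2,\qquad y=MT.$$
Here $Z$ is the sum of $\varphi$ over informative draws, and $Y$ is the independent sum over all other draws. The law of $Y$ does not depend on $s$. Write $F_s$ for the distribution function of this loss.

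**Step 2: truncation.** Let $q(x)=\|\varphi(x)\|^2$ for $x\in[d]$, and let $k=M\kappa/(\lambda b)$. If $k\,|\operatorname{supp}q|\ge C_1d$, continuity gives a $\tau>0$ with
$$\frac1d\sum_x\min\{q(x)/\tau,\,k\}=C_1.$$
Otherwise, set $\tau=0$. In both cases, the set $X=\{x\in[d]:q(x)>k\tau\}$ satisfies
$$|X|\le C_1d/k,\qquad\frac1d\sum_{x\in[d]\setminus X}q(x)\le C_1\tau.\tag{10}$$
Let $v_a^\circ$ be the vector in (1) for $\varphi\mathbf 1_{[d]\setminus X}$. Call cluster $a$ *regular* if
$$\|v_a^\circ\|^2\le C_1\tau/(\alpha d)$$
and, when $\tau>0$, some site $x_a$ has
$$J_{ax_a}\le\min\{q(x_a)/\tau,\,k\}.$$
By (1), (10) and Lemma 6, at most $2\alpha d$ clusters are not regular. Regularity does not depend on the target. Fix a regular cluster.

**Step 3: anticoncentration.** Suppose $\tau>0$. The count at $x_a$ is Poisson with mean $m_a\ge bk/J_{ax_a}$. Thus $m_a\ge b$ and $m_aq(x_a)\ge bk\tau$.

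Given the other counts, the loss is a quadratic in this count with leading coefficient $q(x_a)$. It lies in a given interval of length $k\tau$ for at most $2\sqrt{k\tau/q(x_a)}+2$ integer values. Each value has probability at most $m_a^{-1/2}$. Hence
$$F_s(z)-F_s(z-k\tau)\le4/\sqrt b=\alpha^2/8\qquad\text{for all }z.\tag{11}$$
This is trivial when $\tau=0$.

**Step 4: coupling a candidate with its neighbors.** Let $0<u\le1/2$ with $s\pm u\in(0,1]$. Take one copy of $Y$ and two independent informative sums $Z,Z'$ with parameter $s$. Pool the draws behind $Z$ and $Z'$. Independently label each pooled draw at site $x$ as $+$ with probability
$$\frac{1+(s+u)H_{ax}}{2(1+sH_{ax})},$$
and as $-$ otherwise. By Poisson thinning, the resulting sums $Z_+$ and $Z_-$ are independent informative sums with parameters $s+u$ and $s-u$. Moreover, $Z_++Z_-=Z+Z'$.

Let $L,L',L_+,L_-$ be the four losses formed with the common $Y$. The parallelogram identity gives
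$$L_++L_-\le L+L'+\tfrac12\|Z_+-Z_-\|^2.\tag{12}$$
The last term does not involve the target.

By (10), the probability that some pooled draw falls in $X$ is at most $4\varepsilon C_1M/k$. Let $Z_\pm^\circ$ be the sums with these draws omitted. If $\tau=0$, both vanish. If $\tau>0$, then
$$\mathbb E\|Z_+^\circ-Z_-^\circ\|^2\le(2u\varepsilon M)^2\|v_a^\circ\|^2+4\varepsilon MC_1\tau\le C_1M\tau\Big(\frac{\varepsilon^2M}{\alpha d}+4\varepsilon\Big).$$
Markov's inequality and $M/k=\lambda b/\kappa$ give, in both cases,
$$\mathbb P\{\|Z_+-Z_-\|^2>4k\tau\}\le\frac{C_1\lambda b}\kappa\Big(5\varepsilon+\frac{\varepsilon^2M}{4\alpha d}\Big)\le\frac{\alpha^2}4.\tag{13}$$
The last inequality holds for small enough $c$, because $\varepsilon=4R\delta$, $\lambda\le4(1+\log N)$ and $d>N/(2R)$.

Given $Y$, the losses $L$ and $L'$ are i.i.d. By Jensen's inequality, both are at most $z-k\tau$ with probability at least $F_s(z-k\tau)^2$. If also $\|Z_+-Z_-\|^2\le4k\tau$, then (12) gives $\min(L_+,L_-)\le z$. Combining this with (11) and (13),
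$$F_{s+u}(z)+F_{s-u}(z)\ge F_s(z)^2-\alpha^2/2\qquad\text{for all }z.\tag{14}$$

**Step 5: ranks.** Return to independent batches. Let $i=(a,s)$ have at least $r_0$ members of its cluster on each side. Let $z$ be its realized loss. The event $F_s(z)\le\alpha$ has probability at most $\alpha$.

When $F_s(z)>\alpha$, apply (14) with $u=l/(2R)$ for $l=1,\dots,r_0$. Given $z$, the number $W$ of these $2r_0$ neighbors with loss at most $z$ is a sum of independent Bernoulli variables. Its mean is at least $r_0\alpha^2/2\ge1/\alpha$. Therefore
$$\mathbb E\frac1{1+W}=\int_0^1\mathbb E[x^W]\,dx\le\int_0^1e^{-(1-x)/\alpha}\,dx\le\alpha.$$
Including the cost of Step 1, we obtain $\mathbb E[1/\rho_i]\le3\alpha\le\eta$.

Clusters that are not regular contain at most $4\alpha Rd\le4\alpha N$ indices. The ends of the clusters contain at most $2r_0d\le\alpha N$ more. At least $(1-\eta)N$ indices remain. ∎

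### A.5 Proof of Proposition 4

Let $d$ be the largest power of two with $2d+1\le N$, so that $d\ge N/4$. Set $\varepsilon=2\delta\le1/2$. A residual encodes a pair $(x,y)$, with $x$ uniform on $[d]$ and $y\in\{-1,1\}$. Under the held-out law $P_i$, let $\mathbb E[y\mid x]=0$. The $2d$ alternatives $(a,\pm)$ have $\mathbb E[y\mid x]=\pm\varepsilon H_{ax}$. Complete the bank with point masses at new values. All pairwise total variation distances are at least $\varepsilon/2=\delta$.

Condition on the design and the target. The sites $\mathbf x=(x_1,\dots,x_M)$ of a batch have the same law under $P_i$ and all $2d$ alternatives. Put $e_m=\{\varphi(x_m,1)-\varphi(x_m,-1)\}/2$. Given $\mathbf x$, the loss multiplied by $M^2$ is
$$Q=Q_0+\sum_mb_my_m+2\sum_{m<m'}\langle e_m,e_{m'}\rangle y_my_{m'},$$
where $Q_0$ and the $b_m$ depend only on $\mathbf x$.

Let $\mathcal D$ be the set of pairs $m<m'$ with $x_m=x_{m'}$. Under $P_i$, the conditional mean of $Q$ is $Q_0$, and its conditional variance $V^2$ is at least $4\sum_{\mathcal D}\|e_m\|^4$. By the orthogonality of $H$ and Cauchy–Schwarz, the conditional mean averaged over the $2d$ alternatives is
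$$Q_0+2\varepsilon^2\sum_{\mathcal D}\|e_m\|^2\le Q_0+\varepsilon^2\sqrt{|\mathcal D|}\,V.\tag{15}$$

We use the following case of hypercontractivity (O'Donnell, 2014, Chapter 10). If $W$ is a polynomial of degree at most two in independent signs with means in $[-1/2,1/2]$, then $\mathbb EW^4\le C_2(\mathbb EW^2)^2$ for an absolute $C_2$. If also $\mathbb EW=0$, Hölder's inequality gives $\mathbb EW_+=\mathbb E|W|/2\ge\|W\|_2/(2\sqrt{C_2})$. The Paley–Zygmund inequality then gives an absolute $c_1>0$ with
$$\mathbb P(W\ge c_1\|W\|_2)\ge c_1.\tag{16}$$
The same bound holds for $-W$.

Let $z$ be a median of $Q_0+c_1V$ over $\mathbf x$. By (16), $P_i(Q\ge z)\ge c_1/2$.

Since $\mathbb E|\mathcal D|\le M^2/(2d)$, Markov's inequality gives $\mathbb P(\varepsilon^2\sqrt{|\mathcal D|}>c_1)\le1/4$ for small enough $c$. With probability at least $1/4$ over $\mathbf x$, the right side of (15) is therefore at most $z$. For each such $\mathbf x$, some alternative has conditional mean at most $z$. By (16), that alternative has $Q\le z$ with conditional probability at least $c_1$. Summing over alternatives,
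$$\sum_{a,\pm}P_{a,\pm}(Q\le z)\ge c_1/4.$$
The batches are independent, so
$$\mathbb P(\rho_i\ge2)\ge\frac{c_1}2\big(1-e^{-c_1/4}\big).$$
Decreasing $c$ if necessary completes the proof. ∎

### A.6 Proof of Proposition 5

There are $N+1$ sample averages, each with fewer than $N^2$ coordinates in $[0,1]$. By Hoeffding's inequality and a union bound, all coordinates are within $\delta/5$ of their means with probability at least $1-\eta$. On this event, $\|S_i-T\|_\infty\le2\delta/5$. For $j\ne i$, the coordinate belonging to the pair $\{i,j\}$ gives $\|S_j-T\|_\infty\ge3\delta/5$. Hence $\rho_i=1$. ∎
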